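# SHARP SIGNAL THRESHOLDS FOR TARGET-TIME BEST-ARM IDENTIFICATION UNDER GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In target-time best-arm identification (BAI), a learner reads $K$ drifting reward streams and must select an arm that is good at their first time step. The known guarantee rests on certificates: one arm's standardized prefix sum leads another's by more than a *margin* $\beta$ before it ever trails by more than a *tolerance* $\alpha$. We determine how weak these certificates can be under Gaussian noise of known variance, as $K\to\infty$ with $\alpha$ and $\beta$ proportional to $\sqrt{2\log K}$. For the best arm, the threshold is $\beta=\max\{\alpha,\sqrt{2\log K}\}$. For an $\epsilon$-good arm, under the ranking certificates of the original work, it is $\beta=\alpha+\sqrt{2\log K}$. Below these thresholds, the worst-case error stays bounded away from zero at every budget. Above them, a new algorithm succeeds with a budget of the original form, provided the confidence is fixed and the budget $B$ satisfies $\log\log B=o(\log K)$. In this regime, the constant 3 in the original certificate can be replaced by any constant above $3/2$ and by none below it. For exact identification the critical constant is 1.

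## 1 INTRODUCTION

We study the limits of identifiability in the target-time BAI problem of Anonymous (2027), cited below as TT. Each arm has a stream of rewards whose means may drift, a pull reveals the next entry, and the recommendation is judged by the means at time 1. TT define a complexity $H_{\rm NS}$ from the depths at which pairs of arms become certified. They show that $O(H_{\rm NS}\log K)$ pulls suffice, and that this is minimax optimal up to polylogarithmic factors.

Their lower bound keeps the certificate fixed. With $s=\sqrt{2\log K}$, that certificate has tolerance about $2s$ and margin about $6s$. In a stationary problem, a conservative margin costs only extra samples. Under drift, a lead may appear once and then vanish, so the margin decides whether an instance is covered at all. We therefore ask which margins and tolerances permit identification.

Our contributions, all for Gaussian noise of known variance, are as follows.

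- **A lower bound for $\epsilon$-good identification.** Let $\alpha=as$ and $\beta=bs$ with $b<a+1$. For large $K$, every policy has constant error on some instance of complexity $O(K)$, even if it reads the streams in full (Theorem 6).
- **A matching algorithm.** At fixed confidence and with $\log\log B=o(\log K)$, `Audit-SH` succeeds when $b>a+1$. For the exact best arm it needs only $b>\max\{a,1\}$, which is also sharp (Corollary 8). This gives the critical constants $3/2$ and $1$ for TT's theorem (Corollary 9).
- **Unequal margins.** For exact identification, leads $\ell_x$ over the rivals suffice if $\sum_x e^{-(1-\eta)\ell_x^2/2}<1$ and each lead exceeds both $\alpha/(1-\eta)$ and a term of order $\sqrt{\log(\log B/\delta)}$ (Theorem 5). Here $\eta$ is any small fixed constant and $\delta$ is the error probability. Theorem 7 gives a worst-case converse to each of the three requirements.

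**Notes on technical novelty.** Among many arms, some look much better than they are, and elimination favours exactly those arms. Fresh samples cannot correct this, because later rewards have different means. We instead split off a small holdout and inspect it for only a few random pivots. A colouring lemma shows that these few pivots expose most of the lucky arms. The lower bound hides the certifying arm in one of several large groups that beat one another cyclically.

Related work is discussed in Appendix A.

## 2 SETTING

There are $K\ge2$ arms. The $t$-th pull of arm $x$ returns $Y_{x,t}=\mu_x(t)+\sigma\xi_{x,t}$. The $\xi_{x,t}$ are independent standard Gaussians, $\sigma$ is known, and the instance $\theta=(\mu_x(t))$ is fixed in advance. The best arm $\star$ at time 1 is unique. Put $\Delta_x=\mu_\star(1)-\mu_x(1)$. Arms in $\mathcal G_\epsilon=\{x:\Delta_x\le\epsilon\}$ are *good*, and the rest are *bad*. Write

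$$s=\sqrt{2\log K},\qquad k_j=2^j,\qquad m_x(j)=\frac1{\sigma\sqrt{k_j}}\sum_{t\le k_j}\mu_x(t).$$

**Definition 1.** Let $A,M\ge0$. A vector $v$ *clears* $v'$ at $(A,M)$ if some coordinate $i$ has $v(i)-v'(i)>M$, and $v(i')-v'(i')\ge-A$ for all $i'<i$.

Clearing is preserved when $A$ increases or $M$ decreases. We use two further facts.

- **(F1)** Perturbing $v-v'$ by at most $z\le M$ in each coordinate preserves clearing at $(A+z,M-z)$.
- **(F2)** If $v$ clears $v'$ at $(A,M)$ and $v'$ clears $v$ at $(A',M')$, then $M<A'$ or $M'<A$. To see this, look at the earlier of the two witnessing coordinates.

Now fix $\alpha\ge0$ and $\beta>0$. The next definition is TT's, with the thresholds left free.

**Definition 2.** If $\mu_x(1)>\mu_y(1)$, let $\tau_{x,y}$ be the least $k_j$ such that $m_x$ clears $m_y$ at $(\alpha,\beta)$ on scales $0,\dots,j$. In all other cases $\tau_{x,y}=\infty$. For good $g$ and bad $x$, the *ranking depth* is

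$$\rho_{g,x}=\max\Big\{\tau_{g,x},\ \max_{p\ne g,x}\min\{\tau_{g,p},\tau_{p,x}\}\Big\}.$$

Let $\rho_{g,[m]}$ be its $m$-th largest value over the bad arms, and set

$$H(\theta,\epsilon)=\min_{g\in\mathcal G_\epsilon}\ \max_{1\le m\le K-|\mathcal G_\epsilon|}(|\mathcal G_\epsilon|+m)\,\rho_{g,[m]}.$$

A minimizing $g$ is an *anchor*. If no arm is bad, $H=0$.

At scale $j$, TT use the tolerance

$$\alpha_j=2\sqrt{2\log\big(\pi^2K(j+1)^2/(3\delta)\big)},$$

imposed strictly, and the margin $3\alpha_j$. We write $H^{[c]}$ for their complexity with margin $c\alpha_j$, so that $H^{[3]}=H_{\rm NS}$.

For exact identification we also use a finer complexity, with a slack parameter $\eta\in(0,1/2]$.

**Definition 3.** For $x\neq\star$, the *lead* $\ell_x(j)$ is the supremum of the $M$ such that $m_\star$ clears $m_x$ at $(\alpha,M)$ on scales $0,\dots,j$. Let $w(\ell)=1$ for $\ell\le\beta$, and $w(\ell)=e^{-(1-\eta)\ell^2/2}$ otherwise. Set

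$$N(j)=\sum_{x\ne\star}w(\ell_x(j)),\qquad D_m=\inf\{k_j:N(j)<m\},\qquad \widetilde H(\theta)=\max_{1\le m<K}(m+1)D_m.$$

At depth $\rho_{\star,[m]}$, at most $m-1$ rivals have lead at most $\beta$. Hence

$$(1-\eta)\beta^2\ge s^2\quad\Longrightarrow\quad \widetilde H(\theta)\le H(\theta,0).\tag{1}$$

## 3 MAIN RESULTS

We give the algorithm, its guarantees, and then the lower bounds. Proofs are in Appendix B.

### 3.1 ALGORITHM

The inputs are $B,\sigma,\alpha,\beta,\eta$ and $\delta\in(0,1)$. The accuracy $\epsilon$ is not an input. Let $L=\lceil\log_2K\rceil$ and $J=\lfloor\log_2B\rfloor+1$, and put

$$\gamma=\eta/25,\quad u=\gamma\beta,\quad r=\lceil6/\gamma^2\rceil,\quad R=(4J/\gamma)^r,\quad Q=\lceil512R\log(8KJ/\delta)\rceil .$$

We assume $B\ge32LK$. The budget conditions below imply this whenever a bad arm exists.

For each observation $Y$, draw an independent standard Gaussian $W$. Form the *working copy* $Y+\sigma\sqrt\gamma\,W$ and the *holdout* $Y-\sigma W/\sqrt\gamma$. These are independent, a device known as data fission (Rasines & Young, 2023; Leiner et al., 2025). Their standardized prefix sums are

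$$X_x=m_x+e_x,\qquad V_x=m_x+f_x,$$

with noise variances $1+\gamma$ and $1+1/\gamma$ per coordinate. All vectors are restricted to the scales read so far.

Let $|v|_{(r)}$ be the $r$-th largest absolute coordinate of $v$, or zero if there are fewer than $r$ coordinates. Define

$$\lambda(v)=\max\{\|v\|_\infty,\ |v|_{(r)}/\gamma\}.$$

The *luck* of arm $p$ is $\lambda_p=\lambda(e_p)$. When $p$ is drawn as a pivot, we estimate its luck by $\hat\lambda_p=\lambda(X_p-V_p)$, and we *flag* it if $\hat\lambda_p>2u$. An arm $y$ *passes* $p$ if $X_y$ clears $V_p$ at

$$\big(\alpha+2u,\ \max\{\beta-2u,\ (1+3\gamma)\hat\lambda_p+3u\}\big).$$

Otherwise $y$ *fails* $p$.

> **Algorithm 1: `Pivot-Select`$(\mathcal A)$**
>
> Repeat until $\mathcal A$ is empty, at most $Q$ times:
> 1. Draw a pivot $p$ uniformly from $\mathcal A$.
> 2. Make $p$ the champion if there is none yet, or if $V_p$ clears the champion's holdout vector at $(\alpha+2u,\beta-2u)$.
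> 3. Delete from $\mathcal A$ the arm $p$ and every arm that fails $p$.
>
> Return the champion.

> **Algorithm 2: `Audit-SH`**
>
> Start with $\mathcal A=[K]$. For $n=2^L,2^{L-1},\dots$:
> 1. Read every arm in $\mathcal A$ to depth $\lfloor B/(Ln)\rfloor$.
> 2. If $n\le32$, return `Pivot-Select`$(\mathcal A)$.
> 3. Pad $\mathcal A$ with blanks to size $n$ and make $Q$ independent uniform draws. The non-blank draws are pivots.
> 4. Let $\mathcal A'$ contain the arms of $\mathcal A$ that pass every flagged pivot and fail at most $Q/16$ pivots, counted with multiplicity.
> 5. If $1\le|\mathcal A'|\le n/2$, set $\mathcal A\leftarrow\mathcal A'$. Otherwise return `Pivot-Select`$(\mathcal A)$.

There are at most $L$ epochs, and each uses at most $B/L$ pulls.

### 3.2 ANALYSIS OF SIMPLE REGRET

The upper bounds hold for every $K\geq 2$. They assume

$$\alpha\le(1-\eta)\beta,\qquad \beta^2\ge C_\eta\log(J/\delta),\tag{2}$$

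where $C_\eta$ depends only on $\eta$.

**Theorem 4.** *Assume (2) and $\alpha+s\le(1-\eta)\beta$. For every $\theta$ and $\epsilon\ge0$ with $B\ge32L\,H(\theta,\epsilon)$, `Audit-SH` returns an $\epsilon$-good arm with probability at least $1-\delta$.*

**Theorem 5.** *Assume (2). For every $\theta$ with $B\ge32L\,\widetilde H(\theta)$, `Audit-SH` returns $\star$ with probability at least $1-\delta$.*

*Proof sketch.* Two lucky arms can each pass the other, so a count of wins need not eliminate either. However, the arms split into at most $R$ classes within which this cannot happen. Flagged pivots therefore remove most lucky arms, and the vote removes most of the others. Only polylogarithmically many holdouts are inspected, so all of them are accurate. A flagged pivot is unlikely to remove the anchor, since few arms are both lucky and weakly certified. □

The lower bounds apply to every randomized policy, including those that read all streams in full.

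**Theorem 6 (Noise and tolerance add).** *Fix $a\ge0$, $0<b<a+1$, $\sigma>0$ and $\epsilon>0$. Let $\alpha=as$ and $\beta=bs$. There are $C,\delta_0>0$, depending only on $a$ and $b$, such that*

$$\liminf_{K\to\infty}\ \inf_{\text{policies}}\ \sup_{\theta:\,H(\theta,\epsilon)\le CK}\mathbb P_\theta(\text{the output is bad})\ \ge\ \delta_0.$$

*If $a\ge1$, one may take $\delta_0=1/3$.*

**Theorem 7 (Limits of exact identification).**

*(i) For all $\eta,\delta\in(0,1)$ there is a number $S$ with the following property. Let $j\geq0$, and let $\ell_2,\dots,\ell_K>0$ satisfy $\sum_xe^{-(1+\eta)\ell_x^2/2}\ge S$. Then every policy has error above $\delta$ on some instance whose leads, at every scale from $j$ on, are these numbers.*

*(ii) Let $\delta\le1/4$ and let $I\ge1$ be an integer. Suppose a policy has error at most $\delta$ whenever $\tau_{\star,x}\le2^{I+1}$ for all $x\ne\star$. Then*

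$$\beta\ge\alpha+\sqrt{\tfrac12\log\big(1+I/(4\delta)\big)}.$$

In both corollaries, $\delta\le1/4$ is fixed and $K$ is sufficiently large. The positive statements assume $\log\log B=o(\log K)$.

**Corollary 8 (The two thresholds).** *Let $\alpha=as$ and $\beta=bs$, with $a\geq0$, $b>0$ and $\epsilon\geq0$ fixed. Put*

$$b^*=\max\{a,1\}\ \text{ if }\epsilon=0,\qquad b^*=a+1\ \text{ if }\epsilon>0.$$

*If $b>b^*$, the budget condition $B\ge32L\,H(\theta,\epsilon)$ suffices for error at most $\delta$. If $b<b^*$, the minimax error over instances with $H(\theta,\epsilon)=O(K)$ is bounded away from zero at every budget.*

**Corollary 9 (The constant in TT's theorem).** *Fix $\epsilon\geq0$. Put $c^*=1$ if $\epsilon=0$, and $c^*=3/2$ otherwise. If $c>c^*$, the condition $B\ge32L\,H^{[c]}(\theta,\epsilon)$ suffices for error at most $\delta$. If $0<c<c^*$, every policy has error above $\delta$ on some instance with $H^{[c]}(\theta,\epsilon)=O(K)$.*

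The approximate task has the higher threshold because its certificate promises less. When $\epsilon=0$, the anchor is separated from every other arm. When $\epsilon>0$, it may be concealed among other good arms.

## 4 EXAMPLES

Both examples use $\alpha=0$ and $\beta^2=C_\eta\log(J/\delta)$. They show gains over TT's guarantee that exceed a constant factor.

**Transient leads.** Take $\eta=1/4$ and number the rivals $2,\dots,K$. Suppose the lead over rival $x$ reaches $\beta+2\sqrt{\log x}$ at some unknown depth at most $k_j$, after which that rival behaves arbitrarily. Then

$$N(j)\le e^{-3\beta^2/8}\sum_{x\ge2}x^{-3/2}<1,$$

so $32LKk_j$ pulls suffice. Now let rival 2 overtake $\star$ by a large amount just after the lead reaches the stated value. For fixed $j,\delta$ and large $K$, that lead is far below $6s$, and so $H_{\rm NS}(\theta,0)=\infty$.

**Stationary means.** Take $\eta=1/2$, order the gaps increasingly, and let $H_2=\max_{x\geq2} x/\Delta_x^2$. If $k_j\ge2\beta^2\sigma^2H_2/m$, then $\ell_x(j)^2\ge2\beta^2x/m$. Therefore

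$$N(j)\le \frac m2+\sum_{x\geq1}e^{-\beta^2x/(2m)}\le\frac m2+\frac{2m}{\beta^2}<m.$$

Hence $\widetilde H\le K+8\beta^2\sigma^2H_2$. The factor $\log(K/\delta)$ in TT's stationary corollary becomes $O(\log(\log B/\delta))$.

## 5 CONCLUSION

Under Gaussian noise, the critical margin is the larger of the tolerance and the noise level for exact identification. It is their sum for $\epsilon$-good identification with ranking certificates. Our upper bounds use Gaussianity to split observations, whereas TT allow sub-Gaussian noise. The constant $C_\eta$ is large, and we make no claim of practical performance. The sharp thresholds for general sub-Gaussian noise, and for $\delta$ polynomially small in $K$, remain open.

## A RELATED WORK

**Non-stationary BAI.** TT is the closest work. We take from it the model, the ranking certificate, and the division of the analysis into early and late epochs. Its hard instances become solvable with more pulls, while ours do not. Maynard-Zhang et al. (2026) seek the best arm on average over time. Zierahn et al. (2026) allow common shifts but keep the gaps fixed.

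**Multiplicity in stationary BAI.** Median Elimination (Even-Dar et al., 2002) and Sequential Halving (Karnin et al., 2013) avoid a union bound over all arms by resampling the survivors. That is unavailable when a signal occurs only once. We retain the halving allocation. See de Heide (2026) for a discussion of the union bound in BAI.

**Imprecise comparisons.** Clearing is a two-threshold form of the lexicographic semiorder (Tversky, 1969; Manzini & Mariotti, 2012), and our ramp construction adapts Tversky's preference cycle. The ranking certificate is a form of the covering relation (Miller, 1980). Algorithm 1 adapts the quick-select of Acharya et al. (2016), who also use cyclic comparisons for lower bounds. The colouring lemma, the use of holdouts to audit pivots, and the hidden-anchor construction are the new steps here.

**Gaussian lower bounds.** The truncated second-moment calculation below is classical (Ingster & Suslina, 2003). Theorem 7 adapts standard arguments on selecting the largest mean (Bahadur, 1950) and on the iterated logarithm in testing (Farrell, 1964).

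## B OMITTED PROOFS

### B.1 UPPER BOUND ANALYSIS

Since $B\ge32LK$, we have $J\ge7$, $L+1\le J$ and $K\le e^J$. Put

$$p_0=2(2J)^r e^{-\gamma^3u^2/4}.$$

For fixed $\eta$, the number $Q$ is bounded by a polynomial in $J/\delta$. We can therefore choose $C_\eta\ge16$ so that (2) implies $JQp_0\le\delta/16$. In particular, $\beta\ge4$.

**Lemma 10.** *Let $v$ be a centred Gaussian vector with at most $J$ coordinates and covariance $\kappa2^{-|i-i'|/2}$. Then $\mathbb P(\lambda(v)\geq t)\le2(2J)^re^{-t^2/(2\kappa)}$ for $t>0$.*

*Proof.* The event $\|v\|_\infty\geq t$ has probability at most $2Je^{-t^2/(2\kappa)}$. If $|v|_{(r)}\geq\gamma t$, then one of at most $(2J)^r$ signed sums of $r$ distinct coordinates is at least $r\gamma t$. The rows of the covariance sum to less than $6\kappa$, so each such sum has variance at most $6r\kappa$. Its tail is at most $e^{-r\gamma^2t^2/(12\kappa)}\le e^{-t^2/(2\kappa)}$. □

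The lemma applies to $e_x$ with $\kappa=1+\gamma$, and to $f_x$ with $\kappa\le2/\gamma$. Let $g$ be an anchor for Theorem 4, and let $g=\star$ for Theorem 5.

**Lemma 11 (Good event).** *With probability at least $1-3\delta/16$, the following event $\mathcal E$ holds in all epochs: every pivot has $\|f_p\|_\infty\le\gamma u$, every arm has $\lambda_p\le J\beta/2$, and $\lambda_g\le u$.*

*Proof.* Generate the noise on all $J$ scales in advance. Restricting to fewer scales only decreases the quantities involved.

An arm's holdout is not inspected until that arm has been drawn as a pivot. So each new pivot's holdout noise has its unconditional law, given the past. There are at most $JQ$ pivots, and the first claim fails with probability at most $JQp_0$.

The second claim fails with probability at most $2K(2J)^re^{-J^2\beta^2/16}\le p_0$. The third fails with probability at most $p_0$. □

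Within an epoch, write $y\rhd p$ if $X_y$ clears $m_p$ at $(\alpha+3u,M(p))$, where

$$M(p)=\max\{\beta-3u,\ (1+3\gamma)\lambda_p\}.$$

This relation does not involve the holdouts or the draws.

The function $\lambda$ is $(1/\gamma)$-Lipschitz in the supremum norm. On $\mathcal E$, every pivot therefore has $|\hat\lambda_p-\lambda_p|\le u$. Together with (F1), this gives three facts.

- **(a)** A pivot with $\lambda_p>3u$ is flagged. A pivot with $\lambda_p\le u$ is not.
- **(b)** If $y$ passes $p$, then $y\rhd p$.
- **(c)** If $m_g$ clears $m_p$ at $\big(\alpha,\max\{\beta,(1+3\gamma)\lambda_p+7u\}\big)$, then $g$ passes $p$.

Call an arm *lucky* if $\lambda_p>3u$.

**Lemma 12 (Colouring).** *Suppose $\lambda_p\le J\beta/2$ for all $p$. The arms can be partitioned into at most $R$ classes, one consisting of the non-lucky arms, so that $y\rhd z$ and $z\rhd y$ never both hold within a class. This includes the case $y=z$.*

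*Proof.* Suppose both relations hold, and let $M\le\min\{M(y),M(z)\}$. Let $i$ be the earlier of the two witnessing scales, say the one for $y\rhd z$. Then $D=m_y(i)-m_z(i)$ satisfies

$$M-e_y(i)<D\le\alpha+3u+e_z(i).\tag{3}$$

For non-lucky arms, take $M=\beta-3u$. Then (3) gives $\beta-\alpha<12u$, contradicting $\beta-\alpha\ge25u$.

For a lucky arm $p$, let $M$ be the largest number of the form $(\beta-3u)(1+\gamma)^k$, with $k\ge0$ an integer, that is at most $M(p)$. Since $M(p)\le J(\beta-3u)$, there are at most $2J/\gamma$ possible values. Moreover,

$$\lambda_p\le\frac{1+\gamma}{1+3\gamma}M\le(1-\gamma)M,\qquad \alpha+3u\le(1-2\gamma)M.\tag{4}$$

By the definition of $\lambda$, the set $\mathcal S=\{i:|e_p(i)|>\gamma M\}$ has fewer than $r$ elements. Colour $p$ by $M$, by $\mathcal S$, and by the residues

$$\lfloor m_p(i)/(\gamma M)\rfloor \bmod \lceil2/\gamma\rceil,\qquad i\in \mathcal S.$$

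This uses at most $(2J/\gamma)(1+J\lceil2/\gamma\rceil)^{r-1}\le R-1$ colours.

Suppose $y$ and $z$ share a colour and satisfy (3). If $i\notin \mathcal S$, then (3) and (4) give $(1-\gamma)M<D\le(1-\gamma)M$, which is impossible. If $i\in \mathcal S$, they give $\gamma M<D\le(2-3\gamma)M$. The two integer parts then differ by an integer in $[1,2/\gamma-2]$, so their residues differ. This is again a contradiction. □

**Lemma 13 (Progress).** *Outside an event of probability $\delta/4$, the following holds on $\mathcal E$: every set $\mathcal A'$ has at most $n/2$ arms, and Algorithm 1 empties its input.*

*Proof.* Condition on the working noise, and assume it satisfies the hypothesis of Lemma 12. Say that $p$ *blocks* $y$ if both are active, they share a class, and $y\rhd p$ is false.

By Lemma 12, any $t$ active arms in one class contain at least $t(t+1)/2$ ordered blocking pairs. Hence at most $2d$ arms in a class have at most $d$ blockers each.

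Take $d=n/8$ for the non-lucky class and $d=n/(8R)$ for each other class. At most $n/4+n/4$ arms have so few blockers. We show that every other active arm $y$ is removed.

- If $y$ is lucky, one of its blockers is drawn except with probability $e^{-Q/(8R)}$. That pivot is flagged by (a), and $y$ fails it by (b).
- If $y$ is not lucky, Hoeffding's inequality shows that more than $Q/16$ draws block it, except with probability $e^{-Q/128}$. It fails all of these by (b).

A union bound over arms and epochs costs at most $\delta/8$.

In Algorithm 1, Cauchy–Schwarz gives at least $|\mathcal A|^2/(2R)$ blocking pairs. A uniform pivot therefore blocks at least $|\mathcal A|/(2R)$ arms in expectation. It removes them all if $\|f_p\|_\infty\le\gamma u$.

Multiply $|\mathcal A|$ by the indicator that all pivots so far satisfy this bound. The expectation of the product contracts by a factor $1-1/(2R)$ per step. After $Q$ steps it is at most $Ke^{-Q/(2R)}\le\delta/8$. □

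In the next two proofs, $j$ is the largest scale available in the current epoch, so $k_j\le B/(Ln)<k_{j+1}$. We also use one more consequence of Hoeffding's inequality.

- **(d)** If $U$ is a deterministic set with $|U|\le n/32$, then at most $Q/16$ draws of Step 3 land in $U$, except with probability $e^{-Q/512}$. Applying this once per epoch costs at most $\delta/8$.

**Proof of Theorem 4.** Assume a bad arm exists. Put $\bar\lambda=\beta-\alpha-12u\ge s+13u$. Since $\bar\lambda/\sqrt{1+\gamma}\ge s+12u$, Lemma 10 shows that all arms have luck at most $\bar\lambda$ throughout, except with probability $p_0$. Work on this event, on $\mathcal E$, and on the event of Lemma 13. For every pivot $p$,

$$\tau_{g,p}\le k_j\ \Rightarrow\ g\text{ passes }p,\qquad \tau_{p,x}\le k_j\ \Rightarrow\ x\text{ fails }p.\tag{5}$$

The first implication is (c), because $(1+3\gamma)\bar\lambda+7u\le\beta$. For the second, suppose $x$ passes $p$. By (b) and (F1), $m_x$ clears $m_p$ at $(\beta-9u,\alpha+9u)$. By (F2), $m_p$ then cannot clear $m_x$ at $(\alpha,\beta)$.

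Call an epoch *early* if some bad $x$ has $\rho_{g,x}>k_j$, and *late* otherwise. The early epochs come first.

*Early epochs.* Let $U$ consist of the good arms and the $m\ge1$ bad arms with $\rho_{g,x}>k_j$. Then $\rho_{g,[m]}\geq k_{j+1}>32H/n$, so $|U|<n/32$. In particular, $n>32$.

The expected number of arms in $U$ with luck above $u$ is at most $|U|p_0$. Each draw therefore hits such an arm with probability at most $p_0$. Exclude this event in all early epochs, at total cost $JQp_0$, and apply (d).

Then no pivot in $U$ is flagged, and at most $Q/16$ pivots lie in $U$. By (5), $g$ passes all other pivots. Thus $g$ survives and the algorithm continues.

*Late epochs.* Suppose a pivot $p$ is $g$ itself, or is failed by $g$. By (5) and the definition of $\rho$,

$$p\text{ is good},\qquad \tau_{p,x}\le k_j\ \text{ for every bad }x.\tag{6}$$

So every bad arm fails every pivot that $g$ fails. If Step 4 removes $g$, it therefore removes all bad arms. Consequently, Algorithm 1 is called in a late epoch, on a set that contains $g$ or contains only good arms.

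In the second case we are done. In the first, consider the step of Algorithm 1 at which $g$ is deleted. Its pivot satisfies (6), so all remaining bad arms are deleted too. By (F1), this pivot also replaces the champion if the champion is bad. The champion is therefore good from this step on.

The excluded events have total probability at most $3\delta/16+\delta/4+\delta/8+2JQp_0<\delta$. □

**Proof of Theorem 5.** In each epoch put $m=\max\{1,n/32\}$, an integer smaller than $K$. Then $D_m\le32\widetilde H/n\le B/(Ln)$. Since $N$ is nonincreasing, $N(j)<m$.

Write $\ell_p=\ell_p(j)$. Call a rival $p$ *dangerous* if either

- $\ell_p\le\beta$ and $\lambda_p>u$, or
- $\beta<\ell_p\le(1+3\gamma)\lambda_p+7u$.

The first case has probability at most $p_0$. The second requires $\lambda_p\ge(1-10\gamma)\ell_p$. By Lemma 10, this has probability at most

$$2(2J)^re^{-(1-21\gamma)\ell_p^2/2}\le p_0\,w(\ell_p).$$

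The expected number of dangerous arms is thus at most $p_0N(j)<p_0m$. Except with probability $2JQp_0$, no draw of Step 3 ever hits a dangerous arm, and no arm is dangerous in the epoch with $n\le32$. Work on this event, on $\mathcal E$, and on the event of Lemma 13.

When $n>32$, apply (d) to $U=\{\star\}\cup\{p:\ell_p\le\beta\}$, which has at most $m=n/32$ elements. No pivot in $U$ is flagged, and by (c) the arm $\star$ passes all pivots outside $U$. So $\star$ survives until $n\le32$.

At that point $N(j)<1$, so every lead exceeds $\beta$. By (c), $\star$ passes every rival pivot. Algorithm 1 empties its input, so $\star$ is eventually drawn. It becomes champion by (F1), and by (F2) it is never replaced.

The total failure probability is bounded as in Theorem 4. □

### B.2 LOWER BOUND ANALYSIS

**Intuition.** We arrange large groups of identical arms in a cycle. Raising one arm slightly turns it into an anchor that certifies the next group as bad. The required lift is smaller than $s$, so the noise in its group conceals it. Any group could then be the bad one.

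A *pattern* consists of vectors $v_0,\dots,v_{n-1}\in\mathbb R^P$ with $n\ge2$, a lift $\nu\in[0,1)$, and a coordinate $c(h)$ for each $h$. Indices are taken modulo $n$. Let $v_h^+$ be $v_{h-1}$ with $\nu$ added in coordinate $c(h)$. With all clearing at $(a,b)$, we require for each $h$:

- **(P1)** $v_h^+$ clears $v_h$.
- **(P2)** For each $i\ne h$, either $v_h^+$ clears $v_i$, or $v_i$ clears $v_h$.

**Lemma 14.** *A pattern exists whenever $a\ge0$ and $0<b<a+1$. If $a\ge1$, one exists with $n=3$.*

*Proof. The ramp.* Put

$$d=\min\{(a+1-b)/2,\ 1/2\},\qquad \nu=1-d,\qquad n=\lfloor2b/d\rfloor+2.$$

Let $v_i=(id,-2bi)$ for $0\le i<n$, and always lift the first coordinate. Note that $\nu-d\ge b-a$.

Let $h\ge1$ and $z=(i-h)d$. In the first coordinate, $v_h^+$ leads $v_i$ by $\nu-d-z\ge b-a-z$. There are four cases.

| Range of $z$ | Relation | Witnessing coordinate |
|---|---|---|
| $z<-a$ | $v_h^+$ clears $v_i$ | first |
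| $-a\le z<0$ | $v_i$ clears $v_h$ | second |
| $0\le z\le b$ | $v_h^+$ clears $v_i$ | second |
| $z>b$ | $v_i$ clears $v_h$ | first |

In the two middle rows, the winner trails by at most $a$ in the first coordinate and leads by at least $2b$ in the second. The third row includes (P1).

For $h=0$, the first coordinate of $v_0^+$ exceeds $2b$. So $v_0^+$ clears every $v_i$ with $id\le b$, and every other $v_i$ clears $v_0$.

*The triangle.* Let $a\ge1$. Choose $d$ with $b<2d<a+1$, so that $d\le a$. Put $\nu=\max\{0,2d-a\}$ and

$$v_i=d\,(\omega_i,-\omega_i)\in\mathbb R^6,\qquad \omega_0=(-1,1,0),\quad \omega_1=(0,-1,1),\quad \omega_2=(1,0,-1).$$

Each difference $\omega_{h-1}-\omega_h$ is a permutation of $(2,-1,-1)$. Hence $v_{h-1}$ clears $v_h$ within the first three coordinates. This gives (P1), and (P2) for $i=h-1$.

For $i=h-2$, the difference $v_{h-1}-v_{h-2}$ has one entry $-2d$, one entry $2d$, and all other entries $\pm d$. Let $c(h)$ be the position of $-2d$. After the lift, every entry is at least $-a$ and one exceeds $b$. So $v_h^+$ clears $v_{h-2}$. □

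**Proof of Theorem 6.** Fix a pattern, and choose $j_0\ge1$ with

$$\kappa:=\nu^2k_{j_0}/(k_{j_0}-1)<1.$$

*Hard family.* Split the arms into $n$ groups, each of size at least $\lfloor K/n\rfloor$. In the reference model $\theta_0$, all means vanish outside the times $(k_{j_0},k_{j_0+P}]$. On each dyadic block in that range, choose a constant mean so that every arm $x$ in group $i$ has

$$m_x(j_0+l)=s\,v_i(l),\qquad l=1,\dots,P.$$

For each $h$ and each arm $g$ in group $h-1$, form $\theta_{h,g}$ by two changes. Here $k=k_{j_0+c(h)}$.

1. For every arm in group $h$, subtract $\sigma/K$ at time 1 and add $\sigma/K$ at time 2.
2. For $g$, add $\epsilon$ at time 1, and add $\sigma\nu s\sqrt k/(k-1)$ at each of the times $2,\dots,k$.

*Complexity.* Arm $g$ is uniquely best, and the bad arms are exactly group $h$. The first change lowers $m_x(0)$ for bad $x$ and affects no other scale. The second raises every $m_g(j)$, and raises $m_g(j_0+c(h))$ by at least $\nu s$.

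On scales up to $j_0$, the arm $g$ trails no arm, and no good arm trails a bad one. By (P1), $\tau_{g,x}\le k_{j_0+P}$ for every bad $x$. By (P2), $\min\{\tau_{g,p},\tau_{p,x}\}\le k_{j_0+P}$ for every good $p\ne g$. Hence

$$H(\theta_{h,g},\epsilon)\le k_{j_0+P}K.$$

*Indistinguishability.* Let $\bar{\mathbb P}_h$ be the law of all streams when $g$ is uniform in group $h-1$, and let $G$ be the size of that group. The first change has KL divergence at most $1/K$, so its effect in total variation is $o(1)$. Without it, the likelihood ratio of the mixture to $\mathbb P_{\theta_0}$ is

$$\Lambda=\frac1G\sum_ge^{zZ_g-z^2/2},\qquad z^2=\frac{\epsilon^2}{\sigma^2}+\frac{\nu^2s^2k}{k-1}\le\frac{\epsilon^2}{\sigma^2}+\kappa s^2.$$

Here the $Z_g$ are independent standard Gaussians under $\theta_0$.

Put $t=\sqrt{2\log G}=s-o(1)$, so that $t-z\to\infty$. Let $\Lambda'$ keep only the terms with $Z_g\le t$. With $\Phi$ the standard Gaussian distribution function,

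$$\mathbb E\Lambda'=\Phi(t-z)\to1,\qquad \operatorname{Var}\Lambda'\le G^{-1}e^{zt-z^2/2}=e^{-(t-z)^2/2}\to0.$$

Since $\Lambda\ge\Lambda'$ and $\mathbb E\Lambda=1$, it follows that $\mathbb E|\Lambda-1|\to0$. So each $\bar{\mathbb P}_h$ is within $o(1)$ of $\mathbb P_{\theta_0}$ in total variation.

Under $\theta_0$, any policy selects from some group $h$ with probability at least $1/n$. Its error under $\bar{\mathbb P}_h$ is therefore at least $1/n-o(1)$. □

**Remark 15.** The argument is uniform over bounded $\epsilon$. With $\epsilon=\sigma/K^2$, the bad arms have regret above $K\epsilon$. So a guarantee for all $\epsilon$ cannot be restored by allowing regret up to a constant multiple of $\epsilon$.

**Proof of Theorem 7(i).** Give the best arm mean zero throughout. Give rival $x$ mean $-\sigma\ell_x/\sqrt{k_j}$ up to time $k_j$, and zero afterwards. The leads are then as required. Relabel the arms uniformly at random. The observed standardized sums $Z_x$ at scale $j$ are sufficient statistics.

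If $Z_x\ge Z_y$, exchanging the two labels maps each assignment with $y$ best to an assignment with $x$ best, without decreasing the likelihood. So selecting the largest $Z_x$ is Bayes optimal. For any $z>0$, its success probability is at most

$$1-\Phi(z)+\exp\Big(-\sum_{x\geq2}\big(1-\Phi(\ell_x+z)\big)\Big).$$

Choose $z$ so that the first term is below $(1-\delta)/2$. We have

$$\inf_{\ell\ge0}\big(1-\Phi(\ell+z)\big)e^{(1+\eta)\ell^2/2}>0.$$

A sufficiently large $S$ therefore makes the second term smaller than $(1-\delta)/2$ as well. □

**Proof of Theorem 7(ii).** Give all arms except $x$ and $y$ the constant mean $-\sigma(\beta+1)$, and give $y$ mean zero. In the reference model $\theta_0$, let

$$m_x(0)=0,\qquad m_x(1)=\dots=m_x(I)=\alpha,\qquad m_x(I+1)=-\beta-1,$$

with zero means for $x$ afterwards. Fix $z>\max\{0,\beta-\alpha\}$. For $1\le j\le I$, form $\theta_j$ by adding $2\sigma z/\sqrt{k_j}$ to the means of $x$ on $(k_{j-1},k_j]$. This raises $m_x(j)$ by $z$.

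An arbitrarily small increase of $\mu_y(1)$ makes $\theta_0$ admissible with $y$ best. An arbitrarily small increase of $\mu_x(1)$ makes $\theta_j$ admissible with $x$ best. Let $E$ be the event that the policy outputs $x$. By continuity in total variation, $\mathbb P_0(E)\le\delta$ and $\mathbb P_j(E)\ge1-\delta$.

The perturbations have disjoint supports, and each has squared norm $2\sigma^2z^2$. Their average likelihood ratio thus has variance $(e^{2z^2}-1)/I$ under $\theta_0$. By Cauchy–Schwarz,

$$\tfrac14\le(1-2\delta)^2\le\delta\,(e^{2z^2}-1)/I.$$

Letting $z$ decrease to $\max\{0,\beta-\alpha\}$ proves the claim. □

### B.3 PROOFS OF THE COROLLARIES

**Proof of Corollary 8.** The second condition in (2) holds for large $K$, because $\log J=o(\log K)$. If $b>b^*$, choose $\eta$ small. Apply Theorem 4 when $\epsilon>0$, and Theorem 5 with (1) when $\epsilon=0$.

Suppose $b<b^*$. For $\epsilon>0$, apply Theorem 6. For $\epsilon=0$ and $b<a$, apply Theorem 7(ii) with $I=1$; its instances have $H\le4K$.

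For $\epsilon=0$ and $b<1$, choose $b'\in(b,1)$ and $\eta$ with $(1+\eta)b'^2<1$. Apply Theorem 7(i) with $j=0$ and all leads equal to $b's$. Those instances have $H=K$. □

**Proof of Corollary 9.** Uniformly over $j<J$, we have $2s<\alpha_j\le(2+o(1))s$.

For $c>c^*$, take $b=2c$ and $a$ slightly above 2, so that $b>b^*$. Every certificate for $H^{[c]}$ at depth at most $B$ is then an $(as,bs)$ certificate. Thus $H\le H^{[c]}$ whenever $H^{[c]}\le B$, and Corollary 8 applies.

For $c<c^*$, choose $a\in(1,2)$ and $b>2c$ with $b<b^*$. At any fixed depth and for large $K$, every $(as,bs)$ certificate is a certificate for $H^{[c]}$.

If $\epsilon>0$, the instances of Theorem 6 therefore have $H^{[c]}=O(K)$, and they force error at least $1/3-o(1)$. If $\epsilon=0$, then $b<a$, and Theorem 7(ii) with $I=1$ forces error above $\delta$ on an instance with $H^{[c]}\le4K$. □
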